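\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[itemize,1]{label=--}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{The Tangent Kernel of Extra-Trees:\\ Asymptotic Normality and Effective Sample Size}
\author{Claude}
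\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Forest prediction is a weighted average of the responses, and it is tempting to read its accuracy off the weights. \citet{DDD} suggested building confidence intervals in this way, from the effective sample size of the forest kernel. We study this question for the unmodified Extra-Trees algorithm, which selects its splits with the same responses that it averages. For uniform covariates and a smooth regression function that is monotone in each of its $s$ relevant variables, we prove that the prediction at every interior point is asymptotically normal around the regression function, at rates arbitrarily close to the minimax rate $n^{-2/(s+4)}$. The forest is asymptotically a linear smoother, but its kernel is not the one given by its weights. The true kernel, which we call the \emph{tangent kernel}, has a second term that comes from split selection. For $s\ge2$ it takes negative values, and it amplifies oscillations that the weights attenuate. Intervals based on the effective sample size alone can have arbitrarily low coverage, and sample splitting does not repair them. They become asymptotically exact after multiplication by a constant that depends only on $s$ and on the number of candidate splits.
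\end{abstract}

\tableofcontents

\section{Introduction}

Random Forests \citep{Breiman} and their extremely randomized variant, \emph{Extra-Trees} \citep{Geurts}, are standard tools for regression on tabular data. They are commonly understood as local averaging methods with learned neighborhoods \citep{LinJeon}. This view underlies quantile forests \citep{Meinshausen}, generalized random forests \citep{ATW}, and recent explanations of why forests generalize \citep{Curth}.

The distribution of their predictions is less well understood. The classical central limit theorems apply to forests grown on small subsamples, or on partitions that ignore the responses. These devices limit the effect of the noise on the partition. This paper computes that effect for an algorithm that uses neither.

\subsection{Forest weights and effective sample size}

Given a sample $(X_i,Y_i)_{1\le i\le n}$ with regression function $f$ and noise variance $\sigma^2$, a forest predicts $\hat F_n(x)=\sum_iW_{ni}(x)Y_i$ with nonnegative weights. \citet{DDD} develop the reproducing kernel Hilbert space (RKHS) attached to these weights and consider the effective sample size
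\[
\Neff(x)=\Big(\sum_{i=1}^nW_{ni}(x)^2\Big)^{-1}.
\]
When the weights do not depend on the averaged responses, the conditional variance of the prediction is $\sigma^2/\Neff(x)$. They mention honest forests in this connection, and leave the resulting confidence intervals as a question for future work. The natural candidate is
\begin{equation}\label{eq:naive}
\hat F_n(x)\pm z_{1-\alpha/2}\,\hat\sigma\,\Neff(x)^{-1/2}.
\end{equation}

An order-of-magnitude computation shows what is at stake. Suppose that the leaves have width $h$ and contain about $k$ points, with $h\sqrt k\to\infty$. The noise changes one of the last splits with probability of order $1/(h\sqrt k)$, so the weights become insensitive to it. But each such change moves the prediction by about $h$. The net effect has order $k^{-1/2}$, the same as the standard error in~\eqref{eq:naive}.

\subsection{Contributions}

Under the assumptions of Section~\ref{sec:clt}, we obtain the following results.
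\begin{itemize}
\item \textbf{A central limit theorem for unmodified Extra-Trees.} At every interior point, $\sqrt k\,(\hat F_n(x)-f(x))$ has a centered Gaussian limit (Theorem~\ref{thm:main}). No honesty, subsampling or balance constraint is imposed. The rate depends only on the number $s$ of relevant variables and can be brought arbitrarily close to the minimax rate.
\item \textbf{The tangent kernel.} The forest responds to the noise through an explicit kernel $\Psi=\K+\D$, where $\K$ is the limit of its weights and $\D$ comes from split selection. For $s\ge2$, the kernel $\Psi$ takes negative values (Theorem~\ref{thm:kernels}).
\item \textbf{What the effective sample size misses.} The variance $\sigma^2/\Neff(x)$ can be too small by an arbitrarily large factor. If the partitions are grown on a separate sample, the interval~\eqref{eq:naive} undercovers for every $s\ge2$.
\item \textbf{Valid intervals from the weights.} The missing factor depends on neither $f$, $x$ nor the noise, except through $s$. Inserting it in~\eqref{eq:naive} gives asymptotically exact coverage (Corollary~\ref{cor:ci}).
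\end{itemize}

\subsection{Related works}

Central limit theorems for subsampled forests are due to \citet{MentchHooker}, \citet{WagerAthey} and \citet{Peng}. To center the limit at $f(x)$, Wager and Athey require honest and balanced trees. For partitions that ignore the responses, averaging is known to reduce the order of the bias \citep{ArlotGenuer,Mourtada}, and \citet{CKU} obtain confidence intervals for Mondrian forests. Adaptive splitting, by contrast, can behave badly at individual points \citep{CKT}. Among recent works, \citet{DD26} prove a functional central limit theorem for infinitesimal gradient boosting with softmax trees, and \citet{VuWatson} obtain minimax rates for greedy forests under spectral assumptions. We know of no earlier central limit theorem for Extra-Trees with response-dependent splits and growing depth.

Several of our ideas have precedents. That averaging smooths a hard selection rule goes back to \citet{BuhlmannYu}. The term $\D$ is an analogue of the search degrees of freedom of \citet{Tibshirani}. The tendency of greedy refinement to balance the shape of cells appears in \citet{CohenMirebeau} and \citet{Mei}. The proofs use coupling \citep{Lindvall} and the perturbation and likelihood ratio formulas for Markov chains \citep{Schweitzer,Glynn}.

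\subsection{Outline}

Section~\ref{sec:kernels} defines the algorithm and the two kernels. Section~\ref{sec:clt} states the central limit theorem and its consequences for inference, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}.

\subsection{Notation}

A \emph{cell} $A$ is an axis-parallel box. It has volume $|A|$, center $z_A$, side lengths $b_j=b_j(A)$ and longest side $d=d(A)$. If $0\in A$, then $r(A)$ is the distance from $0$ to the boundary of $A$. The \emph{split} $(j,u)$, with $u\in(0,1)$, cuts $A$ along coordinate $j$ into a lower part $A^-$ of volume $u|A|$ and an upper part $A^+$. The part containing $0$ is $A^{j,u}$. We write $\bar g_A$ for the mean of a function $g$ on $A$, $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing, and $\widehat g(\xi)=\int g(z)e^{i\xi\cdot z}\rmd z$. The positive constants $c,C,\delta$ may change from line to line and never depend on $n$.

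\section{The two kernels associated with Extra-Trees}\label{sec:kernels}

\subsection{The algorithm}

Fix integers $k\ge2$ and $m\ge1$. Let $N(A)$ be the number of sample points in $A$ and $\bar Y_A$ their mean response, with $\bar Y_A=0$ if $N(A)=0$. A tree is grown from $[0,1]^p$, and a cell with $N(A)<k$ is a leaf. In any other cell, $m$ \emph{proposals} $(j,u)$ are drawn on each coordinate $j$, with independent uniform values of $u$. The cell is split at the proposal with the largest score
\[
\hat S_j(u)=\frac{\sqrt{N(A^-)N(A^+)}}{N(A)}\,\big|\bar Y_{A^+}-\bar Y_{A^-}\big|,
\]
ties being broken at random. This is the usual variance reduction criterion. Let $L$ be the leaf containing $x$, and let $\hat\PP,\hat\E$ refer to the randomness of the tree given the sample. The infinite forest and its weights are
\[
\hat F_n(x)=\hat\E[\bar Y_L],\qquad W_{ni}(x)=\hat\E\big[\1_L(X_i)/N(L)\big],
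\]
with $0/0=0$. The case $m=1$ is Extra-Trees with all coordinates examined, which is its default for regression.

\subsection{The ideal tree}

Near $x$, a rescaling of the relevant coordinates turns $f$ into $\ell(z)=z_1+\dots+z_s$. The \emph{ideal tree} is the algorithm run on $\ell$ with Lebesgue measure in place of the sample. For a cell $A\subset\R^s$, put
\[
H_{A,j,u}=\sqrt{u(1-u)}\Big(\frac{\1_{A^+}}{|A^+|}-\frac{\1_{A^-}}{|A^-|}\Big),\qquad
S_j^\circ(u)=\langle H_{A,j,u},\ell\rangle=\frac{b_j}2\sqrt{u(1-u)}.
\]
The score of a proposal on coordinate $l$ has distribution function
\[
G_l(y)=1-\big(1-16y^2/b_l^2\big)_+^{1/2},\qquad y\ge0.
\]
The selected split therefore has density
\begin{equation}\label{eq:q}
q_A^\circ(j,u)=m\prod_{l=1}^sG_l(y)^{m_{jl}},\qquad y=S^\circ_j(u),\quad m_{jl}=m-\1_{\{l=j\}}.
\end{equation}
Cells of volume less than $1$ are leaves. The successive cells containing $0$ form a Markov chain that ends in a leaf $L$. When it starts from $A$, we write $\PP_A,\E_A$ for its law and expectation, and $\nu_A$ for the expected counting measure of its cells before $L$. The ideal prediction at $0$ is $V^\circ(A)=\E_A[\ell(z_L)]$.

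\begin{proposition}\label{prop:limit}
There are a leaf distribution $\PP_\infty$ and a measure $\nu$ such that, for every cell $A\ni0$ and $D\ge1$,
\[
\|\PP_A(L\in\cdot)-\PP_\infty\|_{\mathrm{TV}}\le Cr(A)^{-\delta},\qquad
|\nu_A-\nu|\{d\le D\}\le C\log(2D)\,(D/r(A))^\delta.
\]
Under $\PP_\infty$ and $\nu$, given the side lengths, the origin is uniformly distributed in the cell.
\end{proposition}

\subsection{Weight kernel and tangent kernel}

Replacing $\ell$ by $\ell+tg$ shifts each score by $t\langle H_{A,j,u},g\rangle$. Formal differentiation of~\eqref{eq:q} at $t=0$ gives $\langle\Gamma_{A,j,u},g\rangle$, where, with $y=S_j^\circ(u)$ and $u_l=G_l(y)/2$,
\begin{equation}\label{eq:Gamma}
\Gamma_{A,j,u}=q_A^\circ(j,u)\sum_{l:\,y<b_l/4}m_{jl}\frac{G_l'(y)}{G_l(y)}
\Big(H_{A,j,u}-\frac{H_{A,l,u_l}+H_{A,l,1-u_l}}2\Big).
\end{equation}

\begin{definition}\label{def:kernels}
The \emph{weight kernel} $\K$, the \emph{selection kernel} $\D$ and the \emph{tangent kernel} $\Psi$ are the functions on $\R^s$ given by
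\[
\K=\E_\infty\Big[\frac{\1_L}{|L|}\Big],\qquad
\D=\int\nu(\rmd A)\sum_{j=1}^s\int_0^1V^\circ(A^{j,u})\,\Gamma_{A,j,u}\,\rmd u,\qquad \Psi=\K+\D.
\]
\end{definition}

They depend only on $s$ and $m$. The first is the forest kernel of \citet{DDD} for the ideal tree, with one argument placed at the origin.

\begin{proposition}\label{prop:integrable}
These integrals converge absolutely in $L^1(\R^s)$ and in $L^2(\R^s)$. Moreover $\int\K=\int\Psi=1$.
\end{proposition}

The following positive constants are therefore well defined:
\begin{equation}\label{eq:I}
\I_{s,m}=\frac{\|\Psi\|_2^2}{\|\K\|_2^2},\qquad
\I^{\mathrm{hon}}_{s,m}=1+\frac{\|\D\|_2^2}{\|\K\|_2^2}.
\end{equation}
When $s=m=1$ there is no selection and $\D=0$. In general the two kernels are very different.

\begin{theorem}\label{thm:kernels}~
\begin{enumerate}[i)]
\item Let $s\ge2$ and $m\ge1$. Then $a=\E_\infty[b_1(L)^2]/12$ is positive and finite. For every unit vector $v$ with $\sum_jv_j=0$, as $t\to0$,
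\[
\widehat\K(tv)=1-at^2+o(t^2),\qquad \widehat\Psi(tv)=1+at^2+o(t^2).
\]
In particular, $\Psi<0$ on a set of positive measure, and $\I^{\mathrm{hon}}_{s,m}>1$.
\item There is $c>0$ such that $\I_{1,m}\ge cm$ and $\I^{\mathrm{hon}}_{1,m}\ge cm$ for all $m\ge1$.
\end{enumerate}
\end{theorem}

Part i) concerns slow oscillations along the level sets of $\ell$. The weights attenuate them, while the forest amplifies them by the same amount to leading order.

\section{Gaussian fluctuations and confidence intervals}\label{sec:clt}

\subsection{Asymptotic linearity}

The observations are independent copies of $(X,Y)$, the integers $p$ and $m$ are fixed, and $k=k_n$. We assume the following.
\begin{enumerate}[label=($A_\arabic*$)]
\item $X$ is uniform on $[0,1]^p$ and $Y=f(X)+\eps$. The noise $\eps$ is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2>0$.
\item $f$ is $C^2$ on $[0,1]^p$ and depends on $s\ge1$ coordinates, labelled $1,\dots,s$. None of $\partial_1f,\dots,\partial_sf$ vanishes on $[0,1]^p$.
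\item $\log k/\log n\to\gamma$, where $\dfrac2{s+2}<\gamma<\dfrac4{s+4}$.
\end{enumerate}
The algorithm is not told which coordinates are relevant. Fix $x\in(0,1)^p$ and define
\[
h=\Big(\frac kn\prod_{j\le s}|\partial_jf(x)|\Big)^{1/s},\qquad
Z_i=\Big(\frac{\partial_jf(x)\,(X_{ij}-x_j)}h\Big)_{j\le s}.
\]

\begin{theorem}\label{thm:main}
Assume $(A_1)$--$(A_3)$.
\begin{enumerate}[i)]
\item The Extra-Trees forest satisfies
\[
\hat F_n(x)-f(x)=\frac1k\sum_{i=1}^n\Psi(Z_i)\,\eps_i+o_{\PP}(k^{-1/2}),\qquad
\frac k{\Neff(x)}\overset{\PP}{\longrightarrow}\|\K\|_2^2.
\]
Consequently, $\sqrt k\,(\hat F_n(x)-f(x))\Rightarrow\mathcal N(0,\sigma^2\|\Psi\|_2^2)$ and
\begin{equation}\label{eq:student}
\sqrt{\Neff(x)}\,\big(\hat F_n(x)-f(x)\big)\Longrightarrow\mathcal N(0,\sigma^2\I_{s,m}).
\end{equation}
\item Consider the honest forest that uses the same partitions, but computes its leaf means and weights on an independent copy $(X_i',Y_i')_{i\le n}$ of the sample. Its error at $x$ is
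\[
\frac1k\sum_{i=1}^n\K(Z_i')\,\eps_i'+\frac1k\sum_{i=1}^n\D(Z_i)\,\eps_i+o_{\PP}(k^{-1/2}),
\]
and it satisfies~\eqref{eq:student} with $\I^{\mathrm{hon}}_{s,m}$ in place of $\I_{s,m}$.
\end{enumerate}
\end{theorem}

The rate $k^{-1/2}$ ranges between two benchmarks. The slower one, $n^{-1/(s+2)}$, is the best root mean squared error of a single honest tree on additive models \citep{TAY}. The faster one, $n^{-2/(s+4)}$, is the pointwise minimax rate for $C^2$ functions of $s$ variables \citep{Stone}.

\subsection{Confidence intervals}

Let $\hat\sigma$ be any consistent estimator of $\sigma$. Let $\hat s$ be the number of coordinates that are cut on the path to $x$ with $\hat\PP$-probability greater than $1/2$. Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha/2}$ for its quantile.

\begin{corollary}\label{cor:ci}
Under $(A_1)$--$(A_3)$, the interval~\eqref{eq:naive} covers $f(x)$ with limiting probability $2\Phi(z_{1-\alpha/2}/\sqrt{\I_{s,m}})-1$. The corrected interval
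\[
\hat F_n(x)\pm z_{1-\alpha/2}\,\hat\sigma\,\sqrt{\I_{\hat s,m}/\Neff(x)}
\]
covers $f(x)$ with limiting probability $1-\alpha$. Both statements hold for the honest forest with $\I^{\mathrm{hon}}$ in place of $\I$.
\end{corollary}

By Theorem~\ref{thm:kernels}, the limiting coverage of~\eqref{eq:naive} is $O(m^{-1/2})$ when $s=1$. For the honest forest it is below $1-\alpha$ for all $s\ge2$ and $m\ge1$.

\begin{remark}\label{rk:variants}
\citet{Geurts} draw each threshold between the smallest and largest sample values in the cell. Theorem~\ref{thm:main} and Corollary~\ref{cor:ci} hold unchanged for that convention. They also hold for finite forests with at least $n$ trees.
\end{remark}

\section{Discussion}\label{sec:discussion}

In the language of \citet{DDD}, the population forest maps $f$ to $K_ff$, where the kernel operator $K_f$ depends on $f$. The derivative of this map has one term in which the operator is frozen and one in which it moves. Their local forms are $\K$ and $\D$. Theorem~\ref{thm:main} shows that the data dependence of the RKHS has a first-order effect on the prediction, although the rescaled weights have a deterministic limit.

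For the honest forest, $\sigma^2/\Neff(x)$ is the exact conditional variance. The interval fails because the conditional mean fluctuates on the same scale, through the sample that chose the partitions.

Our results have limitations. They assume a uniform design, monotonicity in each relevant variable, and a node size in the range $(A_3)$. They do not cover fully grown trees or Breiman's exhaustive split search. The constants~\eqref{eq:I} could be tabulated by simulating a linear model, which we have not done. In particular, for the forest without sample splitting we do not determine the sign of $\I_{s,1}-1$ when $s\ge2$.

\section{Proofs related to Section~\ref{sec:kernels}}\label{sec:proofs1}

Consider a sequence $A_0\supset A_1\supset\cdots$ of cells containing $0$, obtained by successive splits and possibly stopped or killed. We call it \emph{regular} if, until it stops, the conditional sub-probability density $q$ of the next split given the past satisfies
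\begin{gather}
q(j,u)\le C,\qquad q(j,u)\le Cu(1-u)\,b_j^2/b_l^2\quad\text{for all }l\ne j,\tag{$R_1$}\label{R1}\\
\int_{1/3}^{2/3}q(j,u)\,\rmd u\ge c\quad\text{for a longest side }j.\tag{$R_2$}\label{R2}
\end{gather}
Selecting the best proposal gives a regular chain whenever the scores are comparable to $b_j\sqrt{u(1-u)}$. Indeed, the winner must beat a proposal on coordinate $l$, which gives~\eqref{R1}. A central proposal on a longest side wins when all the others are close enough to the ends of their sides, which gives~\eqref{R2}.

Call a cell \emph{thin} if it has a side shorter than $2$. Put
\[
w(A)=1+d(A)^2\1_{\{A\text{ thin}\}},\qquad \gap(A)=\min_{j\ne l}|b_j-b_l|,
\]
with $\gap=\infty$ when $s=1$.

\begin{lemma}\label{lem:regular}
A regular chain has the following properties.
\begin{enumerate}[i)]
\item Whatever the past, the number of further steps from cells with $d\in[D,2D)$ exceeds $i$ with probability at most $Ce^{-ci}$.
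\item The position of the next cut has density at most $C/d$ on each axis. If $r(A_0)>\rho$, the probability that a step from a cell with $d\ge D$ leads to a cell with $r\le\rho$ is at most $C\rho/D$. The same holds with $\gap(\theta A)$ in place of $r(A)$, for any diagonal matrix $\theta$ with entries in $[1/2,2]$.
\item If $A$ is not thin, the next cell $A'$ satisfies
\[
\E[d(A')^2;A'\text{ thin}]\le C,\qquad \E[d(A');A'\text{ thin}]\le C\min(1,1/r(A)).
\]
If only cells of volume at least $1/2$ are split, then $\E\sum_tw(A_t)\le C\log^2(2+d(A_0))\,w(A_0)$.
\item If $s\ge2$ and $1\le D\le r(A_0)$, the probability of reaching a cell with volume less than $1$ and $d\ge D$ is at most $CD^{-5}\log^s(2D)$.
\end{enumerate}
The next property holds for any chain, regular or not, that chooses each split among a bounded number of uniform proposals and splits only cells of volume at least $1/2$.
\begin{enumerate}[i),resume]
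\item The probability that some step produces a cell with volume in a given interval $I$ is at most $C|I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The sum $\sum_jb_j$ never increases. By~\eqref{R2}, each step multiplies it by at most $1-1/(3s)$ with probability at least $c$.

ii) By~\eqref{R1}, $q(j,u)/b_j\le C/d$. Either event requires a cut to fall in a set of length $O(\rho)$, and i) gives $\E\sum_{t:\,d(A_t)\ge D}1/d(A_t)\le C/D$.

iii) The case $s=1$ follows from i) and ii), since $w\le5$. For $s\ge2$, integrating~\eqref{R1} gives
\begin{equation}\label{eq:short}
\PP(\text{the next cut is on $j$ and leaves a side }\le\rho)\le C\rho^2/b_l^2,\qquad l\ne j.
\end{equation}
If a cut on $j$ makes the cell thin, then $d(A')=\max_{l\ne j}b_l\ge\max(2,r(A))$. This gives the first two bounds. Before the first thin cell $w=1$, and afterwards $w$ is nonincreasing. The last bound then follows from i).

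iv) Suppose that such a cell $L$ is reached. Define integers $i_j\ge0$ by $\min(b_j(L),D)\in(\rho_j/2,\rho_j]$, where $\rho_j=2^{-i_j}D$. Then $\prod_j2^{-i_j}<(2/D)^s$.

Fix $(i_j)$. For each $j$ with $i_j\ge1$, a first cut on $j$ must fall within $\rho_j$ of the origin, and a later cut must reduce side $j$ to at most $\rho_j$. Both happen while another side is at least $D$. Whatever the past, the first event has probability at most $C\rho_j/D$. At a given step, the second has probability at most
\[
C\min(\rho_j/d,\ \rho_j^2/D^2)\le C(\rho_j/d)^{1/2}\rho_j/D,
\]
by ii) and~\eqref{eq:short}. Its total probability is thus at most $C(\rho_j/D)^{3/2}$. All these events occur at distinct steps. Conditioning successively and summing over their possible orders gives the bound $C\prod_j2^{-5i_j/2}$. The sum over $(i_j)$ is at most $CD^{-5s/2}\log^s(2D)$.

v) The next volume has density at most $C/|A|$. With probability at least $c$, all proposals lie in $[1/3,2/3]$ and the volume is multiplied by at most $2/3$. Hence the sum of $1/|A_t|$ over the split cells has bounded expectation.
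\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We couple two ideal chains in rounds, ignoring the stopping rule. At the start of a round, let $\lambda$ be the smaller of their two values of $r$. Run each chain until $d\le\lambda$, and then for $2s$ more steps, coupling the two final cells maximally. The round succeeds if these cells are equal, and the chains then move together. Let $\lambda'$ be the smaller value of $r$ at the end of the round.

By Lemma~\ref{lem:regular}\,ii), there is $c_1>0$ such that, with probability at least $1/2$, both cells have $r\ge c_1\lambda$ when they reach $d\le\lambda$. From such a cell, the next $2s$ steps can move the $2s$ faces in a fixed order to any distances in $[c_1\lambda/4,c_1\lambda/2]$ from the origin. Along these moves, the ratios of sides are bounded and $u$ is bounded away from $0$ and $1$, so $q^\circ\ge c$. Each round therefore succeeds with probability at least some $c_2>0$.

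The same lemma shows that the first part of the round, and each of the last $2s$ steps, shrinks $\min(r,\lambda)$ by a factor less than $\eta$ with probability at most $C\eta$. Thus $\E(\lambda/\lambda')^{1/2}\le C$. For small $\delta$, H\"older's inequality gives
\[
\E[(\lambda/\lambda')^\delta;\text{ failure}]\le C^{2\delta}(1-c_2)^{1-2\delta}<1.
\]
Let $\lambda_0$ be the initial value of $\lambda$ and $\lambda_*$ its value after the first success. Summing over rounds gives $\E(\lambda_0/\lambda_*)^\delta\le C$.

If $\lambda_*>D\ge1$, the two chains have the same leaf and the same cells with $d\le D$. By Lemma~\ref{lem:regular}\,i), the number of these cells before the leaf has second moment $O(\log^2(2D))$. Markov's inequality and Cauchy--Schwarz show that both families are Cauchy as $r(A)\to\infty$, with the stated bounds for a smaller $\delta$.

Finally, start from a large cube in which the origin is placed uniformly at random. The splits do not depend on the position of the origin, so it stays uniform in each successive cell. Letting the cube grow proves the last assertion.
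\end{proof}

From now on, $B$ is a fixed cell with distinct sides and with $0$ in its interior, so that $\nu$ is the limit of $\nu_{\lambda B}$ as $\lambda\to\infty$. Put $\chi(A)=d(A)/\min(r(A),\gap(A))$. For diagonal $\theta$ near the identity, Lemma~\ref{lem:regular} gives
\begin{equation}\label{eq:chi}
\nu\{A:\ D\le d(A)<2D,\ \chi(\theta A)\ge t\}\le C/t,\qquad t\ge1,
\end{equation}
and the same bound for $\nu_{\lambda B}$.

We also record an identity. For $u<1/2$, the splits $(j,u)$ and $(j,1-u)$ divide $A$ into three consecutive parts $I_-,I_0,I_+$. Direct computation gives
\begin{equation}\label{eq:mirror}
\langle H_{A,j,u}-H_{A,j,1-u},g\rangle=(1-2u)\sqrt{\frac u{1-u}}\,\big(2\bar g_{I_0}-\bar g_{I_-}-\bar g_{I_+}\big),\qquad
G_j'(S_j^\circ(u))=\frac{8\sqrt{u(1-u)}}{b_j(1-2u)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:integrable}]
Lemma~\ref{lem:regular}\,v) gives $\E_\infty|L|^{-1/2}<\infty$, which settles the case of $\K$.

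For $|A|\ge1$, both norms of $\Gamma_{A,j,u}$ are at most $|A|^{1/2}\|\Gamma_{A,j,u}\|_2$. We claim that
\begin{equation}\label{eq:Gammabound}
\int_0^1|A|^{1/2}\|\Gamma_{A,j,u}\|_2\,\rmd u\le C\chi(A)^{1/2}/d(A).
\end{equation}
We have $|A|^{1/2}\|H_{A,j,u}\|_2=1$, and the coefficient of term $l$ in~\eqref{eq:Gamma} is at most $m^2G_l'(y)\prod_{i\notin\{j,l\}}G_i(y)$.

A term with $l\ne j$ thus contributes at most $C\int G_j'G_l'\prod_{i\notin\{j,l\}}G_i\,\rmd y$. Let $b<b'$ be the lengths of these two sides. The integral is over $y\le b/4$, where the density belonging to $b'$ is at most $4b\,b'^{-3/2}\gap(A)^{-1/2}$. If $b'<d$, the product also contains a factor at most $b^2/d^2$. In both cases the contribution is at most $C(d\gap(A))^{-1/2}$.

For $l=j$, identity~\eqref{eq:mirror} gives $|A|\,\|H_{A,j,u}-H_{A,j,1-u}\|_2^2\le4|1-2u|$. The integrand is then at most $C|1-2u|^{-1/2}b_j/d^2$. This proves~\eqref{eq:Gammabound}.

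We always have $|V^\circ(A^{j,u})|\le Cd$. If $r(A)\ge2$, the cell $A^{j,u}$ is not thin. Since every leaf is thin, Lemma~\ref{lem:regular}\,iii) then gives $|V^\circ(A^{j,u})|\le C\log(2+d)$. If $r(A)<2$, then $\chi(A)>d/2$. By~\eqref{eq:chi}, the cells with $d\in[D,2D)$ contribute at most
\[
C\int_{\{D\le d<2D\}}\chi^{1/2}\Big(\frac{\log(2+D)}D+\1_{\{\chi>D/2\}}\Big)\rmd\nu\le CD^{-1/2}.
\]
This is summable over $D=1,2,4,\dots$. Each $H_{A,j,u}$ has integral zero, so $\int\D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}, part i)]
We express $\widehat\D$ through the response of the leaf shape to a change of slope, and then compute that response by rescaling.

\medskip\noindent\textbf{Step 1: domination.}
If $|\partial_lg|\le1$ for all $l$, then $|\langle H_{A,l,u},g\rangle|\le S_l^\circ(u)$. With~\eqref{eq:mirror}, this gives
\[
|\langle\Gamma_{A,j,u},g\rangle|\le q_A^\circ(j,u)\,\Xi_A(j,u),\qquad
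\Xi_A(j,u)=C+C\sum_{l\ne j:\,y<b_l/4}(1-16y^2/b_l^2)^{-1/2}.
\]
A term with $b_l>b_j$ is at most $\chi(A)^{1/2}$. For a term with $b_l<b_j$, we change variables from $u$ to $y$ and use the bound on $G_j'$ from the previous proof. We obtain $\int_0^1\Xi_A^{19/10}\rmd u\le C\chi(A)^{19/20}$.

For small $t$, let $\theta_t=\operatorname{diag}(e^{tv_j})$, and let $\PP^t$ be the law of the chain with densities $q^\circ_{\theta_tA}$. Since $\det\theta_t=1$, its image under $\theta_t$ is the ideal chain. Define
\[
\Omega^t(A)=\int d(L)^2\,|\PP^t_A-\PP^t_\infty|(\rmd L),\qquad
M_D(\rmd A,j,\rmd u)=\1_{\{D\le d(A)<2D\}}\,\nu(\rmd A)\,q_A^\circ(j,u)\,\rmd u.
\]
We claim that, uniformly in small $t$, and also with $\nu_{\lambda B}$ in place of $\nu$,
\begin{equation}\label{eq:dom}
\int\Xi_{\theta_tA}(j,u)^{19/10}\,\rmd M_D\le C,\qquad \int\Omega^t(A^{j,u})^{11/5}\,\rmd M_D\le CD^{-\delta}.
\end{equation}
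The first bound follows from~\eqref{eq:chi}. For the second it suffices to treat $\nu_{\lambda B}$. H\"older's inequality gives
\[
\Omega^t(A)^{11/5}\le C\,\|\PP^t_A(L\in\cdot)-\PP^t_\infty\|_{\mathrm{TV}}^{1/45}\,\big(\E^t_Ad(L)^{9/2}+\E^t_\infty d(L)^{9/2}\big)^{44/45}.
\]
By Proposition~\ref{prop:limit} and Lemma~\ref{lem:regular}\,ii), the total variation distance, evaluated at $A^{j,u}$, has $M_D$-integral at most $CD^{-\delta}$. Now consider the chain from $\lambda B$ that switches from $\PP$ to $\PP^t$ after its $i$th step from a cell with $d\in[D,2D)$. It is regular, so $\E\,d(L)^{19/4}\le C$ by Lemma~\ref{lem:regular}\,iv). The switch occurs with probability at most $Ce^{-ci}$. H\"older's inequality and summation over $i$ show that $\E^t_{A^{j,u}}d(L)^{9/2}$ has bounded $M_D$-integral. One more application of H\"older's inequality proves~\eqref{eq:dom}. The same lemma gives $a<\infty$.

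Since $10/19+5/11<1$, the products $\Xi\,\Omega$ are uniformly integrable under each $M_D$, and their integrals are at most $CD^{-\delta}$. This justifies the passages to the limit below.

\medskip\noindent\textbf{Step 2: response to a change of slope.}
For a function $\psi$ of the leaf with $|\psi|\le Cd(L)^2$, put $U^t_\psi(A)=\E^t_A\psi-\E^t_\infty\psi$. Thus $|U^t_\psi|\le C\Omega^t$. Telescoping $U_\psi^t$ along the ideal chain from $\lambda B$, and letting $\lambda\to\infty$, gives
\begin{equation}\label{eq:response}
\E^t_\infty\psi-\E_\infty\psi=\int\nu(\rmd A)\sum_j\int_0^1(q^\circ_{\theta_tA}-q^\circ_A)(j,u)\,U^t_\psi(A^{j,u})\,\rmd u.
\end{equation}
By~\eqref{eq:q}, $q^\circ_{\theta_tA}(j,u)$ is comparable to $q^\circ_A(j,u)$. It is absolutely continuous in $t$, with derivative $\langle\Gamma_{\theta_tA,j,u},v\cdot z\rangle$. Also $U^t_\psi(A)\to U^0_\psi(A)$ for each $A$, because the transition densities converge in $L^1$.

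Take $\psi=\sum_jv_jb_j^2$. By rescaling and symmetry, $\E^t_\infty b_j^2=12a\,e^{-2tv_j}$. Dividing~\eqref{eq:response} by $t$ and letting $t\to0$ yields
\begin{equation}\label{eq:slope}
\int\nu(\rmd A)\sum_j\int_0^1\langle\Gamma_{A,j,u},v\cdot z\rangle\,U^0_\psi(A^{j,u})\,\rmd u=-24a.
\end{equation}

\medskip\noindent\textbf{Step 3: Fourier transforms.}
Under the measure $\nu(\rmd A)\,\rmd u\,\PP_{A^{j,u}}(\rmd L)$, the origin is uniform in its leaf given the tree grown in $A$. We may therefore move the origin to a uniform point of $L$. This gives
\[
\widehat\D(tv)=\int\nu(\rmd A)\sum_j\int_0^1\widehat{\Gamma_{A,j,u}}(tv)\,\E_{A^{j,u}}[\psi_t]\,\rmd u,\qquad
\psi_t(L)=\frac1{|L|}\int_Le^{-itv\cdot z}\,\ell(z_L-z)\,\rmd z.
\]
We have $\sum_j\int\Gamma_{A,j,u}\,\rmd u=0$, because the integrand becomes antisymmetric in $(j,l)$ after the change of variables from $u$ to $y$. Hence $\E_{A^{j,u}}[\psi_t]$ can be replaced by $U^0_{\psi_t}(A^{j,u})$.

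Now $|\psi_t|\le C|t|d(L)^2$ and $\psi_t/t\to i\psi/12$. Likewise $|\widehat\Gamma(tv)|\le C|t|q^\circ\Xi$ and $\widehat\Gamma(tv)/t\to i\langle\Gamma,v\cdot z\rangle$. Dominated convergence and~\eqref{eq:slope} give $\widehat\D(tv)/t^2\to2a$. Since the origin is uniform in $L$, we also have
\[
\widehat\K(tv)=\E_\infty\prod_j\Big(\frac{\sin(tv_jb_j/2)}{tv_jb_j/2}\Big)^2=1-at^2+o(t^2).
\]
Both expansions follow. They imply $\D\ne0$ and $\int|\Psi|>1=\int\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}, part ii)]
In this proof the constants do not depend on $m$. For $s=1$, the split has density $q(u)=m(2\min(u,1-u))^{m-1}$. When the origin is uniform, the retained fractions are independent with density $2uq(u)$. By the renewal theorem, the length of a cell has measure $\rmd b/(\mathfrak hb)$ on $[1,\infty)$ under $\nu$, where
\[
\mathfrak h=\int_0^12uq(u)\log(1/u)\,\rmd u\longrightarrow\log2\qquad(m\to\infty).
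\]
In particular, $\|\K\|_2\le\E_\infty|L|^{-1/2}\le4/\mathfrak h\le C$.

Let $g(z)=(1-|z|/\eta)_+$. We will show that
\begin{equation}\label{eq:spike}
\langle\D,g\rangle\longrightarrow2\qquad\text{whenever }\eta\to0\text{ and }m\eta\to\infty.
\end{equation}
As $\K\ge0$ and $\|g\|_2^2=2\eta/3$, both $\|\D\|_2^2$ and $\|\Psi\|_2^2$ are then at least $(6-o(1))/\eta$ along every such sequence. Neither can be $o(m)$ along a subsequence, which proves the result.

By reflection, the cases where the origin lies in the lower and in the upper child contribute equally to $\langle\D,g\rangle$. Consider the upper child. Write it as $[-r,\lambda-r]$, and write $\omega=1/2+y$ for its relative length, so that $b=\lambda/\omega$. Put $V_\lambda(r)=V^\circ([-r,\lambda-r])$, which is at most $1/2$ in absolute value. Equations~\eqref{eq:Gamma} and~\eqref{eq:mirror} give
\[
\langle\Gamma,g\rangle=\operatorname{sgn}(y)\,\frac{2(m-1)q(\omega)}b\,\big(2\bar g_{I_0}-\bar g_{I_-}-\bar g_{I_+}\big),\qquad
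\bar g_{I_0}=\int_0^1g(r-2ty\lambda/\omega)\,\rmd t.
\]
Since $q$ is symmetric, it follows that
\begin{equation}\label{eq:J}
\langle\D,g\rangle=\frac4{\mathfrak h}\int_0^1\frac{J(\omega)-J(1/2)}y\,(m-1)|y|\,q(\omega)\,\rmd\omega,
\end{equation}
where
\[
J(\omega)=\omega^2\int_\omega^\infty\frac{\rmd\lambda}{\lambda^3}\int_0^\lambda V_\lambda(r)\big(2\bar g_{I_0}-\bar g_{I_-}-\bar g_{I_+}\big)\rmd r.
\]
The measure $(m-1)|y|q(\omega)\rmd\omega$ has mass $(m-1)/(2m+2)\to1/2$, and $my$ is tight under it. Each of the three means integrates over $r$ to at most $\|g\|_1=\eta$. Thus $|J|\le C\eta$, and the range $|y|>1/4$ is negligible.

Let $|y|\le1/4$. When $\omega$ is replaced by $1/2$, the uniform densities on $I_\pm$ change by $O(|y|)$ in $L^1$. The factor $\omega^2$ and the lower limit of integration also change by $O(|y|)$. Hence
\[
\frac{J(\omega)-J(1/2)}y=\frac12\int_{1/2}^\infty\frac{\rmd\lambda}{\lambda^3}\int_0^\lambda V_\lambda(r)\,\frac{\bar g_{I_0}-g(r)}y\,\rmd r+O(\eta).
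\]
We have $\int|\bar g_{I_0}-g(r)|\,\rmd r\le C|y|\lambda$, because $\|g'\|_1=2$.

Fix $\lambda\in(2^{i-1},2^i)$ with $i\ge0$, and let $my$ stay bounded. The function $\bar g_{I_0}-g(r)$ is eventually supported in $r\le2\eta$, and its integral over $r>0$ is $2y\lambda(1+o(1))$. Since the splits converge to midpoints, $V_\lambda(r)\to2^{-i-1}\lambda$ uniformly for $r\le2\eta$. By dominated convergence, the difference quotient is bounded and tends to
\[
\sum_{i\ge0}2^{-i-1}\int_{2^{i-1}}^{2^i}\frac{\rmd\lambda}\lambda=\log2.
\]
Substituting in~\eqref{eq:J} proves~\eqref{eq:spike}.
\end{proof}

\section{Proofs related to Section~\ref{sec:clt}}\label{sec:proofs2}

\paragraph{Rescaling.}
The algorithm commutes with affine changes of each coordinate. We use the coordinates $Z_i$ for the relevant variables, so that $x$ becomes $0$ and the root becomes a cell $Q$ with $r(Q)\asymp d(Q)\asymp1/h$. The irrelevant coordinates are left unchanged. They count in the volume $|A|$, so that $\E N(A)=k|A|$, but not in $d$, $r$ or thinness. A cell with no irrelevant cut is identified with a cell of $\R^s$.

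We replace the responses by
\[
\frac{Y_i-f(x)}h=\phi(Z_i)+\frac{\eps_i}h,
\]
and apply the same change to the value of an empty leaf. From now on $\bar Y_A$ and $\hat S$ refer to these responses. On $Q$,
\[
\phi(0)=0,\qquad \nabla\phi(0)=\nabla\ell,\qquad c\le\partial_j\phi\le C,\qquad |\nabla^2\phi|\le Ch.
\]
Set
\[
\mu=h\sqrt k,\qquad \Lambda=\log n,\qquad R=e^{\sqrt\Lambda},\qquad \xi_n(g)=k^{-1/2}\sum_{i=1}^ng(Z_i)\eps_i.
\]
Assumption $(A_3)$ gives
\begin{equation}\label{eq:window}
\mu\ge n^\delta,\qquad \mu h\le n^{-\delta}.
\end{equation}
The number $R$ exceeds every power of $\Lambda$, but $R=n^{o(1)}$. We write $a\prec b$ if $|a|\le n^{o(1)}b$ uniformly. Our goal is to show that $\hat\E\bar Y_L=\mu^{-1}(\xi_n(\Psi)+o_\PP(1))$.

The \emph{population tree} uses the scores
\[
S_j(u)=\langle H_{A,j,u},\phi\rangle\asymp b_j\sqrt{u(1-u)}\quad(j\le s),\qquad S_j=0\quad(j>s),
\]
and stops at volumes less than $1$. Its chain is regular. Let $q_A$ be its split density and $V(A)$ the expectation of $\bar\phi_L$ when it starts from $A$. For a cell with irrelevant cuts, $V$ is evaluated at the projection on $\R^s$. We always have $|V(A)|\le Cd(A)$. The split density of the actual algorithm is denoted by $\hat q_A$.

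\begin{lemma}[Near ties]\label{lem:ties}
There is $c_0>0$ such that the following holds when $0\in A\subset Q$ and $d\le c_0/h$. Let $S_{(1)}\ge S_{(2)}$ be the two largest population scores among the relevant proposals, with $S_{(2)}=0$ if $sm=1$. Let $\Pi(y)=\prod_{l\le s}\min(1,y^2/b_l^2)$. For $0<\tau\le1/4$ and $y>0$,
\begin{align}
\PP(S_{(1)}-S_{(2)}\le\tau d)&\le C\tau\log(1/\tau),\label{eq:tie1}\\
\PP\big(S_{(2)}\ge(1-\tau)S_{(1)},\ S_{(1)}\le y\big)&\le C\tau\log(1/\tau)\,\Pi(y).\label{eq:tie2}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi(t)$ be the mean of $\phi$ on the section of $A$ at relative position $t$ along coordinate $j$. Then $S_j^2=u(1-u)\Delta^2$, where
\[
\Delta(u)=\int_0^1\big[\varphi(u+(1-u)t)-\varphi(ut)\big]\rmd t.
\]
We have $\Delta=\frac12b_j(1+O(hd))$ and $|\Delta'|+|\Delta''|\le Chb_j^2$. For small $c_0$, this gives $(S_j^2)''\le-cb_j^2$. With $M_j=\max S_j\asymp b_j$, the score of a proposal on $j$ therefore has density at most $Ct/(b_j\sqrt{M_j^2-t^2})$ at $t<M_j$.

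Let $e\le y/2$. Cover $[y/2,\min(M_j,2y)]$ by intervals of length $e$, counted from the top. The $i$th interval has probability at most $C\min(1,y^2/b_j^2)\sqrt{e/(iy)}$. Apply Cauchy--Schwarz to each pair of proposals, and require all the other scores to be at most $2y$. This gives
\[
\PP\big(y<S_{(1)}\le2y,\ S_{(1)}-S_{(2)}\le e\big)\le C\,\frac ey\log\Big(\frac ye\Big)\,\Pi(y).
\]
Both claims follow by summing over dyadic values of $y\le Cd$, using $\PP(S_{(1)}\le y)\le C\Pi(y)\le Cy^2/d^2$ for the smallest scores.
\end{proof}

The next lemma says that averaging cancels the first-order bias of the trees.

\begin{lemma}[Bias]\label{lem:bias}
If $0\in A\subset Q$ and $d(A)\le c_0/h$, then
\[
|V(A)|\le\Lambda^C\min(1,1/r(A))+Cd(A)\1_{\{A\text{ thin}\}}.
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is not thin. Then $\E\,d(L)^2\le\Lambda^C$ by Lemma~\ref{lem:regular}\,iii), which settles the case $r(A)<2$. Suppose that $r=r(A)\ge2$. We have $\bar\phi_L=\ell(z_L)+O(hd(L)^2)$ and $h\le C/r$. It thus suffices to bound the mean of each coordinate of $z_L$, and we treat the first.

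\medskip\noindent\textbf{Reduction to a translation.}
Let $L_t$ be the leaf containing $te_1$. For a cell containing $0$ with first side $[-a^-,a^+]$, put $\psi=a^-a^+/2$. The function $t\mapsto\psi(L_t-te_1)$ is continuous and piecewise smooth, with derivative $(z_{L_t})_1-t$. Take $\eta=h^2$. By Lemma~\ref{lem:regular}\,ii), $L_t=L$ for all $t\in[0,\eta]$ except with probability $C\eta$. Hence
\begin{equation}\label{eq:translation}
\E(z_L)_1=\eta^{-1}\big(\E\psi(L_\eta-\eta e_1)-\E\psi(L)\big)+O(h).
\end{equation}

Put $\tau=\eta/r$. Let $\Theta$ act on the first coordinate, fix the two endpoints of the first side of $A$, send $0$ to $\eta$, and be affine on each side of $0$. It multiplies all lengths by $1+O(\tau)$ and moves points by at most $\eta$. Pull back by $\Theta$ the chain that follows $\eta e_1$. This gives a regular chain following $0$, whose leaf $\tilde L$ satisfies
\[
\psi(L_\eta-\eta e_1)=(1+O(\tau))\,\psi(\tilde L).
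\]
It differs from the population chain in three ways: the proposal densities, the scores and the volumes used for stopping are each multiplied by $1+O(\tau)$. For the scores, note that $\bar\phi_{A^+}-\bar\phi_{A^-}$ is an average of integrals of $\partial_j\phi$ along segments. Their lengths change by a factor $1+O(\tau)$, and $\partial_j\phi$ changes by $O(h\eta)=O(\tau)$.

\medskip\noindent\textbf{Coupling.}
Couple the two chains maximally at each step. Say that the coupling fails when they first separate or reach a volume in $[1-C\tau,1+C\tau]$. Consider a step from a common cell $A'$, and let $\tilde q$ be the density of the second chain. By~\eqref{eq:tie2},
\[
\sum_j\int_{\{S_j(u)\le y\}}|q_{A'}-\tilde q_{A'}|(j,u)\,\rmd u\le\Lambda^C\tau\,\Pi(y).
\]
Together with $q\le m$, this bounds the probability of failure at this step by $\Lambda^C\tau$.

Suppose in addition that $s\ge2$, that $A'$ is not thin, and that a cut on $j$ makes it thin. Then $S_j(u)^2\le Cb_j$, and $\Pi(\sqrt{Cb_j})\le C/b_l^2$ for all $l\ne j$. By~\eqref{R1}, the probability that a cut on $j$ gives a volume in $[1-C\tau,1+C\tau]$ is at most $C\tau/b_l^2$ as well. The new cell has $w=1+\max_{l\ne j}b_l^2$. In all other cases, the new cell has $w\le5w(A')$. Thus, for either chain,
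\[
\E[w(\text{next cell});\text{ failure at this step}]\le\Lambda^C\tau\,w(A').
\]
We apply Lemma~\ref{lem:regular}\,iii) twice: to sum these bounds over the steps, and to bound the conditional mean of $\psi\le w$ at the leaf after a failure. We get $|\E\psi(\tilde L)-\E\psi(L)|\le\Lambda^C\tau$. Equation~\eqref{eq:translation} now gives $|\E(z_L)_1|\le\Lambda^C/r$.
\end{proof}

\paragraph{Concentration.}
With probability tending to one, $\max_i|\eps_i|\le C\sqrt\Lambda$ and, for all cells $A$ simultaneously,
\[
\Big|\sum_{i\text{ in }A}g_i-\E\sum_{i\text{ in }A}g_i\Big|\le\Lambda^2\big(1+\sqrt{k|A|}\big).
\]
Here the sums are over the sample points in $A$, and $g_i$ is any of $1$, $\eps_i$, $h\phi(Z_i)$ and $R^{-1}\phi(Z_i)\1_{\{|Z_i|_\infty\le R\}}$. This follows from Bernstein's inequality and a union bound over cells with corners on the grid of mesh $1/n$ in the original cube, since each grid slab contains $O(\Lambda)$ points. We work on this event, with $n$ large. It has three consequences.

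First, for a constant $C_0$,
\begin{equation}\label{eq:crude}
|\bar Y_A-\bar\phi_A|\le e_A:=\frac{\Lambda^{C_0}}{\mu|A|^{1/2}}\quad\text{for all }A,\qquad
\sup_{j,u}|\hat S_j(u)-S_j(u)|\le e_A\quad\text{if }|A|\ge1.
\end{equation}
For cells with $k|A|\le\Lambda^5$, the first bound holds because all responses are $O(\Lambda/h)$. The second follows from the first and from $|\sqrt{N(A^\pm)}-\sqrt{k|A^\pm|}|\le\Lambda^C$.

Second, if $A\subset[-R,R]^s$, $h\le\omega\le1$ and $|A|\ge\omega$, then
\begin{equation}\label{eq:fine}
\bar Y_A-\ell(z_A)-\mu^{-1}\xi_n(\1_A/|A|)\prec h/\omega,\qquad \frac{N(A)}{k|A|}-1\prec h/\omega.
\end{equation}
This uses $|\phi-\ell|\le ChR^2$ and $k^{-1/2}\le h$.

Third, let $A\subset[-R,R]^s$ with $|A|\ge1$, and put $\zeta_j(u)=\xi_n(H_{A,j,u})$. For $\omega\ge\mu^{-1/4}$ and $u,u'\in[\omega,1-\omega]$,
\begin{equation}\label{eq:scores}
\hat S_j(u)-S_j^\circ(u)-\frac{\zeta_j(u)}\mu\prec\frac h{\omega^2},\qquad
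\zeta_j(u)\prec1,\qquad \zeta_j(u)-\zeta_j(u')\prec\frac{|u-u'|^{1/2}+h}{\omega^2}.
\end{equation}

Now use the same proposals for the different selection rules. By~\eqref{eq:crude} and~\eqref{eq:tie1}, for cells of $\R^s$ containing $0$ with $|A|\ge1$ and $d\le c_0/h$,
\begin{equation}\label{eq:tv}
\|\hat q_A-q_A\|_1\le\frac{\Lambda^C}{\mu\,d\,|A|^{1/2}},\qquad \|q_A-q_A^\circ\|_1\le\Lambda^Chd.
\end{equation}

\begin{lemma}[Linearization of one split]\label{lem:linear}
Let $\kappa=n^{-\delta_1}$, with $\delta_1>0$ small enough. Let $A\ni0$ satisfy $|A|\ge1$, $d\le R$ and $\gap(A)\ge1/R$. Let $E_{A,j}$ be the set of $u$ for which $S^\circ_j(u)$ is within $\kappa$ of $\{0,b_1/4,\dots,b_s/4\}$. Then, for $j\le s$,
\[
\int_0^1\Big|\hat q_A(j,u)-q_A^\circ(j,u)-\mu^{-1}\xi_n(\Gamma_{A,j,u})\1_{\{u\notin E_{A,j}\}}\Big|\,\rmd u\le n^{-\delta}/\mu.
\]
The mass of $\hat q_A$ on irrelevant coordinates is also at most $n^{-\delta}/\mu$.
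\end{lemma}

\begin{proof}
All sides lie in $[R^{1-s},R]$, and $\hat S-S^\circ\prec1/\mu$. An irrelevant proposal can only beat or tie a relevant one whose ideal score is $\prec1/\mu$. This has probability $\prec\mu^{-2}$, so we can discard the irrelevant proposals.

Write $y=S_j^\circ(u)$ and
\[
J_l(u)=\mathrm{Leb}\{u':\hat S_l(u')<\hat S_j(u)\}-G_l(y).
\]
The density $\hat q_A(j,u)$ lies between $m\prod_l(G_l(y)+J_l(u))^{m_{jl}}$ and the same expression with a weak inequality in the definition of $J_l$. The estimates below hold for both versions.

\medskip\noindent\textbf{Outside $E_{A,j}$.}
If $y>b_l/4$, then $J_l(u)=0$. Otherwise, the equation $S^\circ_l(u')=y$ has two roots $u_*\in\{u_l,1-u_l\}$. They lie in $[\kappa^3,1-\kappa^3]$, as does $u$. The slopes at these roots have absolute value $2/G'_l(y)\ge\kappa$.

The comparison between $(l,u')$ and $(j,u)$ can change only if $u'-u_*\prec\kappa^{-1}/\mu$ for one of the roots. There, by~\eqref{eq:scores} and~\eqref{eq:window},
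\[
\hat S_l(u')-\hat S_j(u)=(S_l^\circ)'(u_*)(u'-u_*)+\frac{\zeta_l(u_*)-\zeta_j(u)}\mu+O\Big(\frac{\kappa^{-C}n^{-\delta_0}}\mu\Big),
\]
where $C$ and $\delta_0>0$ do not depend on $\delta_1$. Adding the displacements of the two roots gives
\[
J_l(u)=\frac{G_l'(y)}\mu\Big(\zeta_j(u)-\frac{\zeta_l(u_l)+\zeta_l(1-u_l)}2\Big)+O\Big(\frac{\kappa^{-C}n^{-\delta_0}}\mu\Big).
\]
Expanding the product yields~\eqref{eq:Gamma}, with a further error $O(\kappa^{-C}/\mu^2)$. Both errors are at most $n^{-\delta}/\mu$ when $\delta_1$ is small.

\medskip\noindent\textbf{Inside $E_{A,j}$.}
Here we use $|\hat q_A-q^\circ_A|\le C\sum_l|J_l|$. The integral of $|J_l|$ over $E_{A,j}$ is at most the measure of the pairs $(u,u')$, with $u\in E_{A,j}$, whose comparison changes. The ideal scores of such a pair differ by $\prec1/\mu$. Both lie within $2\kappa$ of some $y_0\in\{0,b_1/4,\dots,b_s/4\}$.

Suppose first that $l\ne j$ or $y_0\ne b_j/4$. By the gap condition, one of the two scores has density $\prec1$ near $y_0$. The other falls within $2\kappa$ of $y_0$ with probability $\prec\sqrt\kappa$. These pairs have measure $\prec\sqrt\kappa/\mu$.

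In the remaining case, $u-1/2\prec\sqrt\kappa$ and $u'-1/2\prec\sqrt\kappa$. By~\eqref{eq:scores} with $\omega=1/4$, the errors $\hat S_j-S^\circ_j$ at $u$ and $u'$ differ by $\prec\kappa^{1/4}/\mu$. A change of comparison then requires $(u-u')(u+u'-1)\prec\kappa^{1/4}/\mu$. These pairs have measure $\prec\kappa^{1/4}/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(A_t)$ be the chain of the actual algorithm, started from $Q$.

\medskip\noindent\textbf{Step 1: removing atypical splits.}
Call a split of $A$ \emph{weak} if its population score is less than $4e_A$. All irrelevant splits are weak. Put $\eta=\Lambda^3/\sqrt k$. Let $T_*$ be the first time at which $A_t$ results from a weak split or $|A_t|<1+\eta$. No cell before $T_*$ is a leaf.

Stopped at $T_*$ and killed at a weak split, the chain is regular. Indeed, by~\eqref{eq:crude}, a winner that is not weak has population score at least $2/3$ of that of each competitor. This gives~\eqref{R1}, and~\eqref{R2} holds because $e_A/d\to0$ uniformly. In particular, $\hat\E T_*\le C\Lambda$.

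A weak split requires a proposal on the longest side to have population score less than $6e_A$. This has probability at most $Ce_A^2/d^2$. Writing $\mathcal W$ for the event that the step to $A_{T_*}$ is weak, we get
\begin{equation}\label{eq:weak}
\hat\E[1+d(A_{T_*});\mathcal W]\le\Lambda^C/\mu^2.
\end{equation}
By Lemma~\ref{lem:regular}\,iii) and v) and Cauchy--Schwarz,
\[
\hat\E\big[d(A_{T_*});\ \mathcal W^c,\ |A_{T_*}|\ge1-\eta\big]\le\Lambda^Ck^{-1/4}=\Lambda^C\sqrt{\mu h}/\mu.
\]
Outside these two events, $L=A_{T_*}$ and $V(A_{T_*})=\bar\phi_L$. On them, $|\bar\phi_L-V(A_{T_*})|\le Cd(A_{T_*})$. Therefore
\begin{equation}\label{eq:decomp}
\hat\E\bar Y_L=\hat\E[\bar Y_L-\bar\phi_L]+\hat\E V(A_{T_*})+o(1/\mu).
\end{equation}

\medskip\noindent\textbf{Step 2: the top of the tree.}
Let $T$ be the minimum of $T_*$ and the first time at which $d\le c_0/h$. By Lemma~\ref{lem:regular}\,i) and ii), the killed chain has on average at most $C\rho h$ cells with $r\le\rho$ up to time $T$. The expected sum of $\min(1,1/r(A_t))$ over these times is thus at most $C\Lambda h$. By Lemma~\ref{lem:regular}\,iii), the same bound holds for the expectation of $d(A_T)\1_{\{A_T\text{ thin}\}}$. Lemma~\ref{lem:bias} and~\eqref{eq:weak} give
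\[
\hat\E|V(A_T)|\le\Lambda^C(h+\mu^{-2})=o(1/\mu).
\]
Since $V(A)=\sum_j\int q_A(j,u)V(A^{j,u})\,\rmd u$ for $|A|\ge1$, telescoping yields
\begin{equation}\label{eq:telescope}
\hat\E V(A_{T_*})=\hat\E\sum_{T\le t<T_*}\Upsilon(A_t)+o(1/\mu),\qquad
\Upsilon(A)=\sum_{j=1}^p\int_0^1(\hat q_A-q_A)(j,u)\,V(A^{j,u})\,\rmd u.
\end{equation}
By~\eqref{eq:tv}, $|\Upsilon(A)|\le\Lambda^C\mu^{-1}|A|^{-1/2}$. A cell with $r\ge1$ has $|A|\ge d$, and the expected number of cells with $d>R$ and $r<1$ is at most $C\Lambda/R$. The cells with $d>R$ therefore contribute at most $\Lambda^CR^{-1/2}/\mu=o(1/\mu)$.

\medskip\noindent\textbf{Step 3: comparison with the ideal tree.}
Let $\hat\nu$ be the expected counting measure of $(A_t)_{t<T_*}$. We claim that
\begin{equation}\label{eq:compare}
|\hat\nu-\nu|\{d\le R\}+\|\hat\PP(L\in\cdot)-\PP_\infty\|_{\mathrm{TV}}\le n^{-\delta}.
\end{equation}
By~\eqref{eq:weak} and Lemma~\ref{lem:regular}, the following all hold except with probability $n^{-\delta}$. There is no weak split. No cell has volume in $[1-\eta,1+\eta]$. The chain reaches $d\le h^{-1/2}$ in a cell with $r\ge h^{-1/4}$.

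From that cell on, \eqref{eq:tv} couples each step with an ideal step, up to an error $\Lambda^C(\mu^{-1}+h^{1/2})$. The number of steps has second moment $O(\Lambda^2)$. Cauchy--Schwarz and Proposition~\ref{prop:limit} prove~\eqref{eq:compare}.

\medskip\noindent\textbf{Step 4: the selection term.}
By~\eqref{eq:compare}, we may replace $\hat\nu$ by $\nu$ in what remains of~\eqref{eq:telescope}. By~\eqref{eq:chi}, the cells with $\gap<1/R$ have $\nu$-mass at most $C/R$, so they contribute $o(1/\mu)$.

If $d(A)\le R$, the second bound in~\eqref{eq:tv} gives $\|q_A-q^\circ_A\|_1\prec h$. By coupling, it also gives $V(A^{j,u})-V^\circ(A^{j,u})\prec h$. Moreover $|V^\circ(A^{j,u})|\le CR$ and $\nu\{d\le R\}\le C\Lambda$. Lemma~\ref{lem:linear} and~\eqref{eq:window} now give $\hat\E V(A_{T_*})=\mu^{-1}(\xi_n(\D_n)+o(1))$, where
\[
\D_n=\int_{\{d\le R,\ \gap\ge1/R\}}\nu(\rmd A)\sum_{j\le s}\int_{u\notin E_{A,j}}V^\circ(A^{j,u})\,\Gamma_{A,j,u}\,\rmd u.
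\]
This function is deterministic. It converges to $\D$ in $L^2$ by Proposition~\ref{prop:integrable} and dominated convergence.

\medskip\noindent\textbf{Step 5: the leaf term.}
Let $\mathcal L_n$ be the event that $L$ has no irrelevant cut, $d(L)\le R$ and $|L|\ge1/R$. Lemma~\ref{lem:regular} and~\eqref{eq:compare} give $\hat\PP(\mathcal L_n^c)\le C/R$ and $\hat\E|L|^{-3/4}\le C$. By H\"older's inequality,
\begin{equation}\label{eq:leaf}
\hat\E[|L|^{-1/2};\mathcal L_n^c]\le CR^{-1/3}.
\end{equation}
Use~\eqref{eq:crude} outside $\mathcal L_n$, and~\eqref{eq:fine} and~\eqref{eq:compare} on it. This gives
\[
\hat\E[\bar Y_L-\bar\phi_L]=\mu^{-1}(\xi_n(\K_n)+o(1)),\qquad \K_n=\E_\infty[\1_L/|L|;\mathcal L_n],
\]
and $\K_n\to\K$ in $L^2$.

\medskip\noindent\textbf{Step 6: conclusion.}
For deterministic $g$ we have $\E\xi_n(g)^2=\sigma^2\int_Qg^2$. Hence $\xi_n(\K_n+\D_n)=\xi_n(\Psi)+o_\PP(1)$. Multiplying~\eqref{eq:decomp} by $h$ gives the expansion in part i).

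The variable $\xi_n(\Psi)$ is a sum of independent centered terms, with variance tending to $\sigma^2\|\Psi\|_2^2$. Lindeberg's condition holds because, for every $t>0$,
\[
\int\E\big[\Psi(z)^2\eps^2;\ |\Psi(z)\eps|>t\sqrt k\big]\,\rmd z\longrightarrow0.
\]

For two independent trees with leaves $L$ and $L'$,
\[
\frac k{\Neff(x)}=\hat\E\Big[\frac{k\,N(L\cap L')}{N(L)N(L')}\Big].
\]
The integrand is at most $\Lambda^C(|L||L'|)^{-1/2}$. By~\eqref{eq:leaf}, we may restrict both leaves to $\mathcal L_n$. There the integrand is $\prec1$, and it equals $|L\cap L'|/(|L||L'|)+o(1)$ uniformly. By~\eqref{eq:compare}, the limit is the mean of this ratio under $\PP_\infty\otimes\PP_\infty$, which is $\|\K\|_2^2$. This completes part i).

For part ii), impose the concentration event on both samples. The chain is unchanged, so Steps 1--4 give the term in $\D$ with the first sample. Step 5 and the computation of $\Neff$ use the leaf means and counts only through bounds that are uniform over cells. They therefore apply with the second sample. The two linear terms are independent, and their variances add.
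\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
On $\mathcal L_n$, exactly the $s$ relevant coordinates have been cut. Thus $\hat s=s$ with probability tending to one. The claims follow from Theorem~\ref{thm:main} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rk:variants}]
We return to the original units. On the concentration event, an empty slab of a cell with $N(A)\ge k$ has relative volume at most $\Lambda^C/k$. The two proposal conventions thus differ by at most $\Lambda^C/k$ in total variation at each step. The expected number of steps is $O(\Lambda)$, by the proof of Lemma~\ref{lem:regular}\,v). The predictions, and the weight vectors in Euclidean norm, consequently differ by at most $\Lambda^C/k$.

With $M\ge n$ trees, the Monte Carlo errors of the prediction and of the weight vector are $O_\PP(\Lambda/\sqrt M)$. All these errors are $o_\PP(k^{-1/2})$, and in both cases $\hat s$ remains consistent.
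\end{proof}

\end{document}
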